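# THE ORACLE COMPLEXITY OF THE FERMAT-WEBER PROBLEM WITH MIXED GAUGES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

We study how often the gauges of a Fermat-Weber problem with $m$ facilities must be consulted to reach accuracy $\varepsilon$. A call returns a subgradient of one gauge or a projection onto its polar ball, and only calls are counted. The dimension and the eccentricity of the gauges are bounded by constants, $m$ is large and $\varepsilon\le m^{-2}$.

In the plane, if $\varepsilon\ge\exp(-m^c)$ for a small constant $c$, the randomized complexity is $\Theta(m\log(1/\varepsilon)/\log m)$. If moreover no existing facility is within a fixed margin of being optimal, the leading constant is exactly 3 in the regime $\log m\ll\log(1/\varepsilon)\le m^{o(1)}$. The best possible method then divides the error by $m^{1/3+o(1)}$ at each sweep through the facilities. No smoothness or strong convexity is assumed.

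For deterministic methods, and for all methods in dimension at least three, we show that the cutting plane bound $O(m\log(1/\varepsilon))$ is optimal.

*Key words*: Location problems, Fermat-Weber problem, mixed gauges, decomposition, oracle complexity, randomized algorithms.

## 1. Introduction

The Fermat-Weber problem asks for a point minimizing a weighted sum of distances to $m$ existing facilities. When each facility measures distance with its own gauge, it is natural to treat the gauges one at a time. The algorithm of Michelot and Lefebvre [7], based on Spingarn's partial inverse [9], does so: an iteration projects one vector onto each polar ball. It accepts arbitrary gauges and was proposed as an alternative to cutting planes. This raises the question of how many such operations are really necessary, especially in the plane, where most location problems arise.

The closest results are the following:

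- for the Euclidean norm there is a nearly linear time algorithm [3], which relies on the form of that norm.
- for arbitrary gauges in fixed dimension, cutting plane methods [8] use $O(m\log(1/\varepsilon))$ subgradients of individual gauges. We know of no better bound. The method of Dong et al. [4] helps when each term involves few of the variables, which is not the case here.
- Woodworth and Srebro [10] determined the complexity of finite sums with gradient and proximal oracles, but their lower bounds require high dimension.
- Hannah et al. [5] showed that randomization saves a logarithmic factor for smooth, strongly convex sums whose condition number is small compared with $m$. Sums of arbitrary gauges have none of these properties.

We answer the question for gauges of bounded eccentricity, large $m$ and $\varepsilon\le m^{-2}$. Put
$$L=\log(1/\varepsilon),\qquad \lambda=L/\log m .$$

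| Setting | Number of calls |
|---|---|
| plane, randomized, $L\le m^c$ | $\Theta(m\lambda)$ |
| the same, no facility nearly optimal, $\lambda\to\infty$, $L=m^{o(1)}$ | $(3+o(1))\,m\lambda$ |
| fixed dimension $n\ge2$, deterministic | $\Theta(mL)$ |
| fixed dimension $n\ge3$, randomized | $\Theta(mL)$ |

In particular, in the plane an accuracy $m^{-k}$, with $k$ fixed, costs a bounded number of calls per facility. The upper bounds use only subgradients. The lower bounds also allow the projections of [7].

The constant 3 arises as follows. One call per facility gives a linear approximation of the sum, which sampling can correct. To sample well we must know how far each gauge is from linear, and this takes two calls. Using the calls of two consecutive sweeps leads to errors satisfying $\delta_{k+1}^2\approx\delta_k\delta_{k-1}/m$, hence to the ratio $m^{-1/3}$. We show that this delay cannot be avoided.

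Some tools are borrowed. Correcting a stored linear approximation by sampling is the variance reduction of [6]. Treating a few exceptional terms exactly is in the spirit of Clarkson [2]. Lemma 3.3 adapts the symmetry argument for stable committees of [1]. Lower bounds by nested intervals go back to [8].

The remaining sections are as follows:

- Section 2 defines the model.
- Section 3 gives the planar algorithm.
- Section 4 proves that its rate is optimal.
- Section 5 treats deterministic methods and higher dimensions.
- Section 6 lists what remains open.

## 2. Problem description and oracle model

The problem is to
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad F(x)=\sum_{a\in\mathscr A}\omega_a\gamma_a(x-a).$$
Here $\mathscr A$ is a family of $m$ points of $[-1,1]^n$, repetitions being allowed. The weights are positive with sum 1. The gauges, not necessarily symmetric, satisfy
$$\kappa^{-1}\|y\|\le\gamma_a(y)\le\kappa\|y\|$$
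for the Euclidean norm.

Let $F^*$ be the optimal value. An *$\varepsilon$-solution* is a point with $F(x)\le F^*+\varepsilon$. The problem is *$\eta$-separated* if $F(a)\ge F^*+\eta$ for every facility $a$.

Let $B_a^0=\partial\gamma_a(0)$ be the polar ball. Recall that $p\in\partial\gamma_a(y)$ means $p\in B_a^0$ and $(p,y)=\gamma_a(y)$. Consequently
$$p=\operatorname{Proj}_{B_a^0}(z)\iff p\in\partial\gamma_a(z-p).\tag{2.1}$$

The points and weights are known. The gauges are accessible through *calls* of two kinds:

(S) given $a$ and $y$, obtain an element of $\partial\gamma_a(y)$, selected by a rule which is part of the instance;

(P) given $a$ and $z$, obtain $\operatorname{Proj}_{B_a^0}(z)$.

Let $R_n(m,\varepsilon)$ be the least $N$ for which a randomized algorithm making at most $N$ calls finds an $\varepsilon$-solution of every instance with probability at least $2/3$. Define $R_n^\eta$ likewise for $\eta$-separated instances, and $D_n$ for deterministic algorithms.

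Throughout, $n$, $\kappa$ and $\eta\in(0,1/4]$ are fixed, and constants may depend on them. For the lower bounds, $\kappa$ is at least a constant depending on $n$. We assume $\varepsilon\le m^{-2}$, that is $\lambda\ge2$.

**Remark 2.1.** Place two facilities of weight $1/4$, with gauge $\Lambda\|\cdot\|_1$, at opposite corners of a possibly degenerate box $\Sigma$. They contribute a constant plus $\frac\Lambda2\operatorname{dist}_1(x,\Sigma)$. If $\Lambda$ is at least twice the $l^1$-Lipschitz constant of the other terms, moving $x$ to the nearest point of $\Sigma$ does not increase $F$. We say that this pair *confines* the problem to $\Sigma$. Outputs may then be assumed to lie in $\Sigma$.

## 3. The algorithm in the plane

Let $n=2$ and $L\le m^c$, with $c\le1/100$ and $m$ large. We treat together the *general case*, where we put $\nu=2$, and the *separated case*, where we put $\nu=3$. Set
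$$\theta=(L^{18}/m)^{1/\nu},\qquad T=\lceil L^4\rceil .$$
Let $K$ be the least integer such that $\zeta=\theta^K\le\varepsilon/155$. Then $K\le L$ and $\log(1/\zeta)=O(L)$.

### 3.1. Tangents and angular order

For $z\ne a$, let $p_a(z)$ be the answer to (S) at $(z-a)/\|z-a\|$, and let $p_a(a)=0$. Put
$$\ell_a(x,z)=\omega_a(p_a(z),x-a),\qquad e_a(x,z)=\ell_a(x,x)-\ell_a(x,z)\ge0 .$$
Thus $\ell_a(\cdot,z)$ is a tangent at $z$ to the term of $a$, and $e_a(\cdot,z)$ is convex. Write $\ell$ and $e$ for the sums over $a$.

All $1$-solutions lie in the disc of radius $4\kappa^2$ about the origin. Let $\mathscr X$ be the part of this disc lying on a square grid of mesh $\zeta/4\kappa$ which avoids $\mathscr A$. Then $\log|\mathscr X|=O(L)$.

**Lemma 3.1.** *There is a set $Z^*\subset\mathscr X$ of three noncollinear $\zeta$-solutions such that*
$$e(x,z)\le6\max\{F(x)-F^*,\zeta\}\quad\text{for all }x\in\mathbb R^2,\ z\in Z^*.$$

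**Proof.** Let $S$ be the set of $\zeta$-solutions and $g$ its centroid. Since $F$ is $\kappa$-Lipschitz, $(g+S)/2$ contains a disc of radius $\zeta/2\kappa$, hence three corners of a grid cell. Let $z$ be one of them.

For $x\in S$, Minkowski's property of the centroid gives $g=\frac13x+\frac23x'$ with $x'\in S$. Hence $z=\frac16x+\frac56x''$ with $x''\in S$, and
$$F^*\le\ell(z,z)\le\tfrac16\ell(x,z)+\tfrac56(F^*+\zeta).$$
So $\ell(x,z)\ge F^*-5\zeta$ on $S$.

If $F(x)=F^*+t\zeta$ with $t>1$, take an optimal $x^*$. Then $x^*+(x-x^*)/t\in S$ and $\ell(x^*,z)\le F^*$, whence $\ell(x,z)\ge F^*-5t\zeta$. ∎

The points of $Z^*$ are unknown to the algorithm, which will take care never to discard them.

In the general case put $Z^0=\mathscr X$. In the separated case, evaluate $F$ on an $(\eta/8\kappa)$-net of the disc, using $O(m)$ calls. This gives $\tilde F$ with $|\tilde F-F|\le\eta/8$ on $\mathscr X$. Let $Z^0$ be the set where $\tilde F\le\min_{\mathscr X}\tilde F+\eta/2$. Then $Z^*\subset Z^0$ and $F\le F^*+7\eta/8$ on $\operatorname{conv}Z^0$. Every facility is therefore at distance at least $\eta/8\kappa$ from $\operatorname{conv}Z^0$.

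Let $Z^*\subset Z\subset Z^0$ and fix $a$. Choose a basis $g_1,g_2\in Z-a$ as follows:

- in the general case, maximize $|\det(g_1,g_2)|$;
- in the separated case, take $g_1,g_2$ on the two extreme rays of the cone generated by $Z-a$.

There is a known constant $A$ such that every vector of $Z-a$ is $\alpha_1g_1+\alpha_2g_2$ with $|\alpha_1|+|\alpha_2|\le A$. In the first case this is Cramer's rule. In the second, $\alpha_i\ge0$, and some linear form lies between $\eta/8\kappa$ and $6\kappa^2$ on $Z-a$.

The lines $a+\mathbb Rg_i$ bound four closed sectors. Partition $Z$ accordingly into at most four *classes*, using a single class in the separated case. Order each class counterclockwise about $a$, with ties allowed. The word *between* refers to this order, within one class and in the weak sense. Finally define the pseudo-distance
$$d_a^Z(z,z')=\max_{x\in Z}|\ell_a(x,z)-\ell_a(x,z')| .$$

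**Lemma 3.2.** (i) *For $g\neq0$, the number $(p_a(z),g)$ is nonincreasing as the direction of $z-a$ turns from $g$ to $-g$, on either side.*

(ii) *If $z$ is between $u$ and $u'$, then $d_a^Z(z,u)\le A\,d_a^Z(u,u')$.*

**Proof.** Let $y$ strictly precede $y'$ in the rotation, and let $p,p'$ be the corresponding subgradients. Then $(p-p',y)\ge0\ge(p-p',y')$. Either $y'$ points along $-g$, or $y=\alpha g+\beta y'$ with $\alpha>0$ and $\beta\ge0$. In both cases $(p-p',g)\ge0$, which is (i).

Hence $(p_a,g_1)$ and $(p_a,g_2)$ are monotone in each class, so
$$\omega_a|(p_a(z)-p_a(u),g_i)|\le d_a^Z(u,u').$$
Expanding $x-a$ in the basis gives (ii). ∎

The next lemma finds a few points which enclose any candidate, as seen from almost every facility.

**Lemma 3.3.** *Given subsets $Y_a\subset Z$, there is $V\subset Z$ with $|V|=O(TL)$ and the following property. For each $z\in Z$, at most $16m/T$ facilities are such that $z$ belongs to $Y_a$ but is not between two points of $V\cap Y_a$.*

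**Proof.** Denote the number of these facilities by $N(z,V)$. It is nonincreasing in $V$. Draw $z_0,\dots,z_T$ independently and uniformly from a nonempty set $W\subset Z$. For a given $a$, at most eight of them are strictly first or strictly last in their class, among those lying in $Y_a$. By symmetry,
$$\mathbb E\,N(z_0,\{z_1,\dots,z_T\})\le8m/T.$$
So some set of at most $T$ points gives $N\le16m/T$ on at least half of $W$. Start with $W=Z$, repeat on the remaining points, and take the union of the sets obtained. ∎

### 3.2. Algorithm description

After $k$ sweeps the algorithm holds a set $Z$ of candidates and a set of *live* facilities. Each live facility has:

- a set $Z_a\subset Z$ of points which it *covers*;
- an *anchor* $z_a\in Z_a$ at which $p_a$ is known;
- a number $\sigma_a$.

Let $\rho_a$ be the diameter of $Z_a$ for $d_a^Z$, which the algorithm does not know. If $Z_a$ is empty, there is no anchor and $\rho_a=\sigma_a=0$. We maintain the following properties.

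(I1) $Z^*\subset Z\subset Z^0$. At most $48k^2m/T$ facilities are not live. Each point of $Z$ is left uncovered by at most $16km/T$ live facilities.

(I2) $\rho_a\le\sigma_a$, $\ \sum\rho_a\le L^6\theta^k$ and $\sum\sigma_a\le L^7\theta^{k+2-\nu}$, with sums over live facilities.

(I3) In the separated case, $z_a$ is first in $Z_a$ if $k$ is even and last if $k$ is odd.

*Starting point.* All facilities are live, $Z=Z_a=Z^0$ and $\sigma_a=12\kappa^3\omega_a$. Choose anchors satisfying (I3) and call each facility once.

*Sweep $k+1$.* Put $\delta=\theta^{k+1}$ and $q=\theta^{k+2}/L^8$. To *estimate* a sum $\sum X_a$ over live facilities, select each $a$ independently with probability $\pi_a=\min(1,\sigma_a/q)$, and add the numbers $X_a/\pi_a$ of those selected.

**Step 1 (find a nearly optimal triangle).** Put $Y=Z$ and repeat the following.

Choose $v_0,v_1,v_2\in Y$ spanning a triangle of maximal area, and put
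$$w_i=\tfrac12v_i+\tfrac16(v_0+v_1+v_2).$$
Let $\mathscr G$ be the set of live facilities covering all three $v_j$. Approximate the nine numbers $\ell(v_j,w_i)$ as follows. The terms with $a\notin\mathscr G$ are computed exactly. The terms $\ell_a(v_j,z_a)$, $a\in\mathscr G$, are known. The remaining sum
$$\sum_{a\in\mathscr G}\bigl[\ell_a(v_j,w_i)-\ell_a(v_j,z_a)\bigr]\tag{3.1}$$
is estimated with a fresh sample.

Let $h_i$ be the affine function taking these approximate values at the $v_j$, and put $M_i=\max_jh_i(v_j)-h_i(w_i)$. If some $M_i\ge10\delta$, delete from $Y$ the points where $h_i>h_i(w_i)+5\delta$ and start again. Otherwise go to Step 2, with $\mathscr G$ as the new set of live facilities.

**Step 2 (discard candidates with bad tangents).** For $a\in\mathscr G$ put
$$E_a(z)=\sum_{i=0}^2e_a(w_i,z)\ \text{ if }z\in Z_a,\qquad E_a(z)=0\ \text{ otherwise}.$$
Define $\tilde E_a$ in the same way after rounding each $e_a(w_i,z)$ down to an element of $\{0,\delta/m,2\delta/m,4\delta/m,\dots\}$. With one fresh sample, estimate $\sum_a\tilde E_a(z)$ for all $z\in Y$. Let $Z'$ be the set of $z\in Y$ whose estimate is at most $2800\delta$.

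**Step 3 (call the facilities).** Apply Lemma 3.3 to $Z'$ and the sets $Y_a=Z_a\cap Z'$, $a\in\mathscr G$. Let $Z_a'$ consist of the points of $Y_a$ lying between two points of $V\cap Y_a$. Its *ends* are a first and a last point of $V\cap Y_a$ in each class. Let $\Delta_a$ be the diameter of the set of ends for $d_a^{Z'}$.

- In the general case, call $a$ at its ends, of which there are at most eight. Take one of them as the anchor $z_a'$, and put $\sigma_a'=(2A+1)\Delta_a$.
- In the separated case, call $a$ only at the end $z_a'$ prescribed by (I3) for $k+1$. Put $\sigma_a'=2A\,d_a^Z(z_a,z_a')$.

The primed objects form the new state. After $K$ sweeps, output the last $w_0$.

### 3.3. Convergence

**Lemma 3.4.** *Assume* (I2), *and let $X_a$ be fixed numbers with $|X_a|\le5\rho_a$. The estimate of $\sum X_a$ has error at most $\delta$, except with probability $2e^{-L^2/60}$. The expected sample size is at most $m/L^3$.*

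**Proof.** The terms with $\pi_a<1$ are bounded by $5q$. Their total variance is at most
$$25q\sum\rho_a^2/\sigma_a\le25q\sum\rho_a\le25\delta^2/L^2.$$
Apply Bernstein's inequality. The expected size is at most $\sum\sigma_a/q\le L^{15}\theta^{-\nu}=m/L^3$. ∎

In the next two lemmas we assume (I1)-(I3). We check that Lemma 3.4 applies to each estimate, and we suppose that every estimate has error at most $\delta$ and every sample has size at most $2m/L^3$.

**Lemma 3.5.** *Step 1 has $O(L)$ repetitions and makes $O(m/L)$ calls. At its end, $Z^*\subset Y$ and $F(w_i)\le F^*+155\delta$ for each $i$.*

**Proof.** By maximality, the points of $Y$ have barycentric coordinates in $[-1,1]$ with respect to the $v_j$. Hence $\operatorname{conv}Y$ has at most four times the area of the triangle. The coordinates of $w_i$ are all at least $1/6$. So an affine function which is nonnegative at $w_i$, and at most $M$ at the vertices, is at least $-5M$ at the vertices.

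For $a\in\mathscr G$, the function $\ell_a(\cdot,w_i)-\ell_a(\cdot,z_a)$ is nonnegative at $w_i$. At $v_j$ it is at most $\ell_a(v_j,v_j)-\ell_a(v_j,z_a)\le\rho_a$. Thus Lemma 3.4 applies to (3.1). The function $h_i$ differs from $\ell(\cdot,w_i)$ by at most $3\delta$ on $Y$, and by at most $\delta$ at $w_i$. For $z\in Z^*$ we get
$$h_i(z)\le F(z)+3\delta\le F(w_i)+4\delta\le h_i(w_i)+5\delta,$$
so $z$ is never deleted.

Suppose $M_i\ge10\delta$. The values $h_i(v_j)-h_i(w_i)$ lie in $[-5M_i,M_i]$. Shrink the triangle by a factor 13 towards the vertex where $h_i$ is largest. On the shrunken triangle $h_i>h_i(w_i)+M_i/2$, so it is disjoint from the new $\operatorname{conv}Y$. The area of $\operatorname{conv}Y$ thus loses a fraction at least $1/676$. It stays above the area of $\operatorname{conv}Z^*$, which is $e^{-O(L)}$, so there are $O(L)$ repetitions. By (I1), each makes $O(m/L^2)$ calls.

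At the end, $|h_i(v_j)-h_i(w_i)|\le50\delta$ for all $i,j$. Hence, for $z\in Z^*$,
$$F(w_i)\le h_i(w_i)+\delta\le h_i(z)+151\delta\le F^*+155\delta .\qquad∎$$

**Lemma 3.6.** *Step 2 makes $O(m/L)$ calls, and the new state satisfies* (I1)-(I3) *for $k+1$.*

**Proof.** By Lemma 3.2(i), $e_a(w_i,z)$ is monotone in the direction of $z-a$ on each side of the line through $a$ and $w_i$. It vanishes if $w_i=a$. Its rounded version takes $O(L)$ values, so it can be tabulated on $Z$ by $O(L)$ binary searches of $O(L)$ calls each. This is needed only for the sampled facilities, which gives the count.

For $a\in\mathscr G$ and $z\in Z_a$, convexity gives $e_a(w_i,z)\le\max_je_a(v_j,z)\le\rho_a$. So Lemma 3.4 applies. Put $E=\sum_{a\in\mathscr G}E_a$. By Lemmas 3.1 and 3.5,
$$E(z)\le3\cdot6\cdot155\,\delta=2790\,\delta\quad\text{on }Z^*,$$
so $Z^*\subset Z'$. Since $E\le2\sum\tilde E_a+3\delta$, we also have $E=O(\delta)$ on $Z'$.

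At most $48km/T$ facilities cease to be live. By Lemma 3.3, each point of $Z'$ loses the cover of at most $16m/T$ further live facilities. This proves (I1), and (I3) holds by construction.

Lemma 3.2(ii) gives $\rho_a'\le(2A+1)\Delta_a$. The points of $Z'$ have barycentric coordinates in $[-3,3]$ with respect to the $w_i$. For two ends $u,u'$ it follows that
$$d_a^{Z'}(u,u')\le3\sum_i|e_a(w_i,u)-e_a(w_i,u')|\le3\bigl(E_a(u)+E_a(u')\bigr).$$
All ends belong to $V$, so
$$\sum_a\Delta_a\le6\sum_{v\in V}E(v)=O(L^5\delta).$$
This proves the bound on $\sum\rho'_a$, and all of (I2) in the general case.

In the separated case, $Z_a'\subset Z_a$ and the two anchors are on opposite sides. Every point of $Z_a'$ is therefore between $z_a$ and $z_a'$. Lemma 3.2(ii), applied to $Z$, gives $\rho_a'\le\sigma_a'$. Both anchors lie in $Z_a$, so
$$\sum\sigma_a'\le2A\sum\rho_a\le L^7\theta^k .\qquad∎$$

**Theorem 3.1.** *For every $\tau>0$ there is $c>0$ such that, for $m$ large and $2\log m\le L\le m^c$,*
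$$R_2(m,\varepsilon)\le(16+\tau)\,m\lambda+O(m),\qquad R_2^\eta(m,\varepsilon)\le(3+\tau)\,m\lambda+O(m).$$
*Only calls of type* (S) *are used.*

**Proof.** There are $e^{O(L)}$ estimates and $O(L^2)$ samples in all. By Lemma 3.4 and Chernoff's bound, the suppositions of Lemmas 3.5 and 3.6 hold throughout with probability $1-o(1)$. The output then has error at most $155\theta^K\le\varepsilon$.

A sweep makes at most $8m+O(m/L)$ calls in the general case and $m+O(m/L)$ in the separated case. Finally $K\le\nu\lambda/(1-18c)+O(1)$. We abort the run if it exceeds the resulting budget. ∎

## 4. Optimality of the rate in the plane

### 4.1. Reduction to one variable

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is strictly convex and $\phi(t)=1+t^2$ for $|t|\ge1/4$. Then $15/16\le\phi\le17/16$ on $[-1/4,1/4]$. Define
$$\gamma_\phi(y)=\begin{cases}y_2\,\phi(y_1/y_2)&\text{if }|y_1|<2y_2,\\[2pt] \max_{|s|\le2}\{2sy_1+(1-s^2)y_2\}&\text{otherwise.}\end{cases}$$
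The two formulas agree when $y_2/4\le|y_1|<2y_2$. So $\gamma_\phi$ is locally convex away from the origin, hence convex by continuity. It is a gauge whose eccentricity is bounded independently of $\phi$.

Given admissible $\phi_0,\phi_1,\dots,\phi_m$, place facilities $0,1,\dots,m$ at the origin with these gauges. Facility 0 has weight $1/4$ and the others have weight $1/4m$. Confine the problem to $[-1,1]\times\{1\}$ by Remark 2.1, with a constant $\Lambda\ge2$. Then
$$F(t,1)=\frac\Lambda2+\frac{\Psi(t)}{4m},\qquad\Psi=m\phi_0+\sum_{a=1}^m\phi_a .$$
We have $F^*\le\Lambda/2+17/32$, $F(\pm1,1)=\Lambda/2+1$ and $F(0)=\Lambda$. The problem is thus $1/4$-separated. It has $m+3$ facilities, which does not affect our estimates. From now on $a$ ranges over $1,\dots,m$.

A call of type (S) at a point $y$ with $|y_1|<2y_2$ has *contact* $t=y_1/y_2$. It is answered by $(\phi_+'(t),\phi(t)-t\phi'_+(t))$, where $\phi_+'$ is the right derivative. At other points $y$ there is no contact, and we choose an answer independent of $\phi$.

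A call of type (P) at a point $z$ outside the polar ball has the same contact, if any, as the vector $z-\operatorname{Proj}(z)$. If $z$ is in the polar ball, its contact is the minimizer of $\phi(t)-z_1t$ on $[-2,2]$.

**Lemma 4.1.** *Let $\phi,\tilde\phi$ be admissible. Suppose that a call to $\gamma_\phi$ has no contact, or has a contact $t$ near which $\tilde\phi\ge\phi$, with equality at and to the right of $t$. Then the call has the same answer and contact for $\gamma_{\tilde\phi}$.*

**Proof.** At $t$ the values and right derivatives agree, and $\partial\phi(t)\subset\partial\tilde\phi(t)$. With (2.1), this settles every case except that of a point $z$ in the polar ball. In that case $t$ also minimizes $\tilde\phi(t)-z_1t$, with the same minimum, which is at least $z_2$. Hence $(z,\cdot)\le\gamma_{\tilde\phi}$. ∎

Fix a $C^2$ function $\beta$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Let $\Phi$ be the $C^1$ function
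$$\Phi(s)=\tfrac14-\tfrac12s^2\ \ (|s|\le\tfrac12),\qquad\Phi(s)=\tfrac12(1-|s|)_+^2\ \ (|s|\ge\tfrac12).$$

### 4.2. A random family of problems

The minimizer will lie at the end of a random path in a tree of intervals. Each turn of the path is hidden by noise carried by a few *heavy* facilities. A random affine *mask* prevents a single call from showing which facilities are heavy.

Fix $0<\tau\le1/100$, on which constants may now depend, and assume $L\le m^{\tau/3}$. Put
$$b=\lceil m^\tau\rceil,\qquad d=\lfloor m^{1/3}/b^5\rfloor,\qquad Q=\Bigl(\frac{mb^3}{1024\,d}\Bigr)^{1/2}\sim\frac{m^{1/3}b^4}{32}.$$
Let $K$ be the largest integer with $(256Qb^2)^{-K-1}>8\varepsilon$. For large $m$,
$$(3-O(\tau))\lambda-2\le K\le L,\tag{4.1}$$
where the constant in $O(\tau)$ is absolute.

For a word $u$ of length $j$ over $\{1,\dots,b\}$, define
$$r_j=\tfrac14(16b)^{-j},\qquad c_\emptyset=0,\qquad c_{ui}=c_u+4ir_{j+1},\qquad s_u(t)=(t-c_u)/r_j .$$
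Let $I_u=\{|s_u|\le1\}$ and $J_u=\{|s_u|<2\}$. The intervals $J_{u1},\dots,J_{ub}$ are disjoint and lie in the *core* $\{|s_u|\le\frac12\}$ of $I_u$.

For each word with $|u|\le K$, draw independently:

- a *pointer* $\pi_u$, uniform in $\{1,\dots,b\}$;
- masks $\xi_{au}=(\xi'_{au},\xi''_{au})$, uniform in $\{-b^4,\dots,b^4\}^2$;
- bits $\chi_{au}$, equal to 1 with probability $1/Q$ if $|u|<K$, and equal to 0 if $|u|=K$;
- uniform signs $\varsigma_{a,ui}=\pm1$.

The path is $w_0=\emptyset$, $w_{j+1}=w_j\pi_{w_j}$. Put
$$H_{au}=\sum_{i=1}^b\max\{5|s_{ui}|,\ 7+\varsigma_{a,ui}s_{ui}\},\qquad G_{au}=\xi'_{au}\,16bs_u+\xi''_{au}+\chi_{au}H_{au}.$$
The function $H_{au}$ is convex. As a function of $16bs_u$, its affine pieces have integer coefficients bounded by $30b^2$. The sign $\varsigma_{a,ui}$ affects it only on a compact subset of $J_{ui}$. On $I_{ui}$ it is affine, with slope $5(2i-b-1)+\varsigma_{a,ui}$ in the variable $s_{ui}$.

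Define $n_\emptyset=2d\pi_\emptyset$ and, for $w=ui$ with $|w|\le K$,
$$n_w=\sum_a\chi_{au}\bigl(5(2i-b-1)+\varsigma_{aw}\bigr)+2d\pi_w .$$
Let $R_w$ be the number
$$\frac1m\Bigl(256Qb^{-4}n_w+16b^{-5}\sum_a\xi'_{aw}\Bigr),\tag{4.2}$$
truncated to $[-17/b,17/b]$. With $\mu_j=2Q^{-j}r_j^2$, set
$$\phi_a=1+t^2+\sum_{|u|\le K}\mu_{|u|}\bigl[(1-Q^{-1})\Phi(s_u)+b^{-6}\beta(s_u)G_{au}\bigr],$$
$$\phi_0=1+t^2+\sum_{|u|\le K}\mu_{|u|}\bigl[(1-Q^{-1})\Phi(s_u)-R_u\beta(s_u)s_u\bigr].$$

**Lemma 4.2.** *For large $m$ these functions are admissible. With probability $1-o(1)$, every $\varepsilon$-solution $(t,1)$ has $t\in J_{w_{K+1}}$.*

**Proof.** On $I_u$, with $|u|=j$, use the variable $s_u$ and measure values in units of $\mu_j$. We claim that the sum of $1+t^2$ and the terms of depth less than $j$ has second derivative 1 there.

Assume this and add the term of $u$. On the core we obtain a quadratic with second derivative $1/Q$, plus a convex function which is affine on each $I_{ui}$. This gives the claim at depth $j+1$. On the two margins of $I_u$ the second derivative is at least $1-O(1/b)$, because $b^{-6}G_{au}$ is affine there with coefficients $O(1/b)$, and $R_u=O(1/b)$. The added term is $C^1$ at the junctions. Admissibility follows.

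By Chernoff's bound, $\sum_a\chi_{au}\le2m/Q$ for all $u$, except with probability $2b^Ke^{-m/3Q}=o(1)$. The number (4.2) is then at most
$$2560b^{-3}+1/2Q+16/b\le17/b$$
in absolute value, so no truncation occurs.

Let $\Psi_j$ consist of $2m(1+t^2)$ and the terms of $\Psi$ of depth less than $j$, omitting the terms $\chi H$ of depth $j-1$. We show by induction that $\Psi_j'(c_{w_j})=0$. This is clear for $j=0$. Put $w=w_j$ and note that $\mu_{j-1}/\mu_j=256Qb^2$. On the core of $I_w$, the slope of $\Psi_{j+1}$ in the units above is
$$\frac{2m}Qs_w+256Qb^{-4}(n_w-2d\pi_w)+16b^{-5}\sum_a\xi'_{aw}-mR_w=\frac{2m}Q\Bigl(s_w-\frac{\pi_w}{4b}\Bigr).$$
It vanishes at $c_{w_{j+1}}$, as required.

Finally $\Psi=\Psi_{K+1}$. So $\Psi$ is minimal at $c_{w_{K+1}}$, and has second derivative $4mQ^{-K-1}$ on $J_{w_{K+1}}$. Outside this interval,
$$F(t,1)-F^*\ge\tfrac18(256Qb^2)^{-K-1}>\varepsilon .\qquad∎$$

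### 4.3. The cost of one level

Fix a deterministic algorithm making at most $mK$ calls. We count only the contacts of facilities $1,\dots,m$. A facility is *settled at level $j$* once it has one contact in $J_{w_j}$ or two contacts in $J_{w_{j-1}}$. The *$j$-th partial run* is the run stopped as soon as $(1-\tau)m$ facilities are settled at level $j$. If this never happens, it is the whole run, including the output.

**Lemma 4.3.** *Let $1\le j\le K$. Except with probability $O(K/b)$, the $j$-th partial run has at most $\tau m$ contacts in $J_{w_{j+1}}$ and does not produce an output in that interval.*

**Proof.** Condition on the pointers of depth less than $j$. They determine $u=w_{j-1}$ and $w=w_j$. Condition also on all other variables except $\pi_w$ and the triples
$$X_a=(\xi_{au},\chi_{au},\varsigma_{aw}).$$
Then $\phi_a$ depends only on $X_a$. The function $\phi_0$ depends only on the list of integers
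$$\mathbf n=\Bigl(\sum_a\xi'_{au},\ n_{u1},\dots,n_{ub}\Bigr),$$
which has at most $m^{3(b+1)}=e^{o(b^2)}$ possible values.

*(a) A fixed list.* First answer the calls to facility 0 according to a fixed list, independently of the $X_a$. The *record* of the partial run consists of its calls, answers and contacts. For each contact $t\in J_u$ of a facility $a$, it also contains the affine piece of $G_{au}$ to the right of $t$. Given the record, the $X_a$ are independent. Each has its original law, restricted to the values which reproduce the entries concerning $a$.

Call a mask *interior* if both its coordinates are at most $b^4-30b^2$ in absolute value. We claim that an unsettled facility with an interior mask satisfies
$$\Pr[\chi_{au}=1\mid\text{record}]\ge1/Q.\tag{4.3}$$

If it has no contact in $J_u$, Lemma 4.1 shows that all values of $X_a$ remain possible. Otherwise it has exactly one contact $t\in J_u$, and $t\notin J_w$. Let $h$ be the recorded piece. Let $g$ be the piece of $H_{au}$ to the right of $t$, which does not depend on $X_a$. Identify affine pieces with their pairs of coefficients. The only possible values of $X_a$ are $(h,0,\pm1)$ and $(h-g,1,\pm1)$, and both $h$ and $h-g$ lie in the range of the masks. Since $H_{au}\ge g$, with equality just to the right of $t$, Lemma 4.1 applies. It shows that if a value of the first kind reproduces the record, so do both values of the second kind. This proves (4.3).

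At least $\tau m-1$ facilities are unsettled. Except with probability $e^{-\Omega(m)}$, at most $\tau m/4$ masks fail to be interior. Then at least $\tau m/2$ unsettled facilities satisfy (4.3). Let $U$ be the set of facilities with $\chi_{au}=1$ and no contact in $J_w$, and put $k=|U|$. Chernoff's bound, applied conditionally on the record, gives
$$k\ge\tau m/4Q\tag{4.4}$$
except with probability $e^{-\Omega(m/Q)}$.

By Lemma 4.1, changing signs $\varsigma_{aw}$ with $a\in U$ does not change the record. Given the record and the other variables, these signs are therefore independent and uniform. Thus, except with probability $2e^{-b^2/2}$,
$$\Bigl|\sum_{a\in U}\varsigma_{aw}\Bigr|\le b\sqrt k.\tag{4.5}$$

*(b) The true list.* By a union bound over the lists, (4.4) and (4.5) hold for the true partial run except with probability $e^{-\Omega(b^2)}$.

Let the *outcome* consist of $\mathbf n$, the record, the masks $\xi_{au}$, the bits $\chi_{au}$, and the signs $\varsigma_{aw}$ for $a\notin U$. It determines $U$ and the integer
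$$v=\sum_{a\in U}\varsigma_{aw}+2d\pi_w .$$
Conversely, every choice of the remaining signs and of $\pi_w$ which gives the same $v$ gives the same outcome. Hence $\Pr[\pi_w=i\mid\text{outcome}]$ is proportional to $P_k(v-2di)$, where $P_k$ is the law of a sum of $k$ uniform signs.

Under (4.4) we have $db/\sqrt k=O(b^{-2})$. So, except with probability $e^{-\Omega(b^2)}$, the outcome satisfies (4.4) and $|v|\le2b\sqrt k$. Consider such an outcome. Since
$$P_k(x+2)/P_k(x)=(k-x)/(k+x+2),$$
any two of the $b$ conditional probabilities have ratio at most $\exp(O(db^2/\sqrt k))\le2$. Each is therefore at most $2/b$.

The outcome determines the contacts and any output, and the intervals $J_{wi}$ are disjoint. So the conditional expectation of the number of contacts in $J_{w\pi_w}$ is at most $2mK/b$. An output lies there with conditional probability at most $2/b$. Markov's inequality completes the proof. ∎

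**Theorem 4.1.** *For every $\tau>0$ there is $c>0$ such that, for $m$ large and $2\log m\le L\le m^c$,*
$$R_2(m,\varepsilon)\ge R_2^\eta(m,\varepsilon)\ge(3-\tau)\,m\lambda-2m .$$

**Proof.** Since $K^2/b\to0$, the conclusions of Lemma 4.2, and of Lemma 4.3 for all $j$, hold together with probability $1-o(1)$. Suppose that they hold and that the output is an $\varepsilon$-solution. It then lies in every $J_{w_{j+1}}$, so every partial run stops with $(1-\tau)m$ facilities settled.

Let $N_{aj}$ be the total number of contacts of $a$ in $J_{w_j}\setminus J_{w_{j+1}}$. For each $j=1,\dots,K$, at least $(1-2\tau)m$ facilities are settled in the $j$-th partial run without having a contact in $J_{w_{j+1}}$ during that run. Each of them satisfies
$$N_{aj}\ge1\quad\text{or}\quad N_{a,j-1}\ge2.$$
The number of calls is therefore at least
$$\#\{(a,j):N_{aj}\ge1\}+\#\{(a,j):N_{aj}\ge2\}\ge(1-2\tau)mK .$$

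Thus a deterministic algorithm with a smaller budget succeeds with probability $o(1)$ on our distribution. By averaging, so does a randomized one. Use (4.1) and rename $\tau$. ∎

**Corollary 4.1.** *There is $c>0$ such that $R_2(m,\varepsilon)=\Theta(m\lambda)$ for $m$ large and $2\log m\le L\le m^c$. If $m\to\infty$, $\lambda\to\infty$ and $L=m^{o(1)}$, then*
$$R_2^\eta(m,\varepsilon)=(3+o(1))\,\frac{m\log(1/\varepsilon)}{\log m}.$$

## 5. Deterministic methods and higher dimensions

The centre of gravity method [8] minimizes a convex function of variation at most $M$ on a ball of $\mathbb R^n$, to accuracy $\varepsilon$, with $O(n\log(M/\varepsilon))$ evaluations of the function and a subgradient. Hence $R_n\le D_n=O(mL)$. We show that both randomization and planarity are needed to do better.

**Theorem 5.1.** *For $m$ large and $\varepsilon\le m^{-2}$, we have $D_2(m,\varepsilon)=\Theta(mL)$.*

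**Proof.** We use the problems of Section 4.1. Start with all functions equal to $1+t^2$, and fix $0<\alpha\le1/3$ with $8\alpha\,|(s\beta(s))''|\le1$ for all $s$.

An adversary maintains an interval $I=[t_0-r,t_0+r]$, initially $[-\frac14,\frac14]$. On $I$ every $\phi_a''$ equals 2, and $\Psi'(t_0)=0$. At most $m/4$ past contacts lie in $I$.

It answers the next $\lfloor m/4\rfloor$ calls with the current functions. Let $S$ be the set of facilities with no contact in $I$, so that $|S|\ge m/2$. To each $\phi_a$ with $a\in S$ it adds
$$\mp\frac{4m\alpha}{|S|}\,r^2s\beta(s),\qquad s=\frac{t-t_0}r,$$
with a common sign. The functions remain admissible, and past answers remain valid by Lemma 4.1. The minimizer moves to $t_0\pm\alpha r$. The two intervals of radius $\alpha r/2$ about these points are disjoint, and the added function is affine on them. The adversary continues with one containing at most $m/4$ contacts.

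When the algorithm stops, the adversary chooses the last sign so that the output misses the new interval. The error is then at least $(\alpha r)^2/8$. Hence $\Omega(L)$ stages are needed. ∎

In higher dimension, a single gauge can hide a piece of information behind a curved wall which all the gauges share.

**Theorem 5.2.** *For fixed $n\ge3$, $m$ large and $\varepsilon\le m^{-2}$, both $R_n(m,\varepsilon)$ and $D_n(m,\varepsilon)$ are $\Theta(mL)$.*

**Proof.** *The instance.* Place $m\ge16$ facilities of weight $1/2m$ at the origin. By Remark 2.1, confine the problem to the square of points $(t,v,1,0,\dots,0)$ with $|t|,|v|\le1$.

For each level $j=1,\dots,K$, draw independently a uniform facility $a_j$ and a uniform $\pi_j\in\{1,\dots,16\}$. Put $r_j=500^{-j}$, $t_0=0$ and
$$t_j=t_{j-1}+\pi_jr_j/64,\qquad c_j=t_{j-1}-\pi_jr_j/64,$$
$$I_j=[c_j-r_j,c_j+r_j],\qquad J_j=[t_j-2r_{j+1},t_j+2r_{j+1}].$$
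Then $I_{j+1}\subset J_j\subset I_j$. Given the earlier levels, the sixteen possible intervals $J_j$ are disjoint. Define
$$q_s(y)=2sy_1-y_2-s^2y_3,\qquad W=\max\{0,\max_{|s|\le1}q_s\},\qquad\psi_j=q_{c_j}+r_j^2y_3,$$
$$\gamma_a^{(k)}=\|y\|_\infty+\frac{y_2}m+W+\sum_{j\le k,\ a_j=a}2^{-j}(\psi_j-W)_+ .$$
The last two terms form a convex combination of $W$ and the functions $\max(W,\psi_j)$. So these are gauges of bounded eccentricity. The instance uses $\gamma_a^{(K)}$.

On the square, the sum of the $m$ gauges is
$$m+v+m(t^2-v)_++\sum_j2^{-j}\bigl(r_j^2-(t-c_j)^2-(v-t^2)_+\bigr)_+ .$$
For fixed $t$ it is minimal at $v=t^2$. This minimum is convex in $t$. By induction, using $t_j=2t_{j-1}-c_j$, it equals $2^{-K}(t-t_K)^2$ plus a constant on $I_K$. Since $\varepsilon\le m^{-2}$, we can choose $K=\Omega(L)$ so that every $\varepsilon$-solution in the square has $t\in J_K$.

*Locality.* Say that $y$ *lies over* an interval if $y_3>0$ and $y_1/y_3$ belongs to it. If $\psi_j(y)>W(y)$, then $y$ lies over $I_j$. Indeed, comparison with $q_{c_j}$ gives $y_3>0$. If $y_1/y_3\notin I_j$, one of $q_{c_j\pm r_j}(y)$ is at least $\psi_j(y)$.

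Given a call to $a$, let $p^{(k)}$ be its answer for $\gamma_a^{(k)}$. For type (S), we keep $p^{(k)}=p^{(k-1)}$ whenever this is valid, and otherwise use a fixed rule depending only on $\gamma_a^{(k)}$. Let $y^{(k)}$ be the point queried for type (S), and $z-p^{(k)}$ for type (P).

The call *hits* level $k$ if $a=a_k$ and $y^{(k-1)}$ lies over $I_k$. If it does not, then $p^{(k)}=p^{(k-1)}$, by (2.1) and the inequality $\gamma_a^{(k)}\ge\gamma_a^{(k-1)}$. If it does, then $y^{(j)}$ lies over $J_j$ for every $1\le j<k$. For otherwise $y^{(j)}$ would never change again and could not lie over $I_k$.

*Counting.* Consider a deterministic algorithm with at most $N$ calls. Let $i_1<\dots<i_h$ be the times at which a call hits a level higher than all levels hit before. Let $k_1<\dots<k_h$ be the highest levels which these calls hit, and put $k_0=0$.

Fix such a pattern. If it occurs, call number $i_l$ coincides with the corresponding call of the run on the gauges $\gamma_a^{(k_{l-1})}$. That call depends only on the levels up to $k_{l-1}$. Similarly the output is that of the run on the gauges $\gamma_a^{(k_h)}$. Success with this pattern thus imposes one condition on each level $j$, with the following probability given the earlier levels:

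- If $j=k_l$, then $a_j$ must be the facility of that call. The probability is $1/m$.
- If $k_{l-1}<j<k_l$, the vector $y^{(j)}$ of that call must lie over $J_j$. Either $a_j$ is the facility called, or $y^{(j)}=y^{(j-1)}$. The probability is at most $1/m+1/16\le1/8$.
- If $j>k_h$, the first coordinate of the output must lie in $J_j$. The probability is at most $1/16$.

The probability of success is therefore at most
$$\sum_h\binom Nh\binom Kh m^{-h}8^{h-K}\le4^{-K}e^{8N/m}.$$
By averaging, this bound also holds for randomized algorithms. Success with probability $2/3$ requires $N=\Omega(mK)=\Omega(mL)$. ∎

## 6. Concluding remarks

The planar gain comes from the fact that a gauge on $\mathbb R^2$ is essentially a function of one angle. Two calls then bound its departure from linearity throughout a sector. Theorem 5.2 shows that the gain is lost in three dimensions.

Three questions are left open. Without separation, we have shown only that the leading constant in the plane lies between 3 and 16. Our planar randomized bounds do not cover accuracies below $\exp(-m^c)$. Finally, the algorithm of Section 3 economizes calls but not arithmetic, since it handles a grid whose size is polynomial in $1/\varepsilon$. It would be useful to reach the same rate with updates as simple as those of [7].
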